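# A Single Reduction for the Inapproximability of Energy Efficient Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

The MINIMUM EDGES ROUTING PROBLEM asks for the fewest links of an undirected capacitated network that can carry given demands, each on a single path. Giroire, Mazauric and Moulierac showed that, unless P=NP, it has no polynomial-time constant-factor approximation, whether there are only two demands or all capacities are equal. Their proof uses two reductions, one from two-commodity flow and one from number partitioning. We derive both cases directly from SAT, with one graph and one short lemma. The graph uses a gadget that we credit to Koch and Spenke. It serves for both cases because it can be analyzed by vertex degrees alone. Unless P=NP, the same lemma excludes the ratio $|E|^{1-\varepsilon}$ in each case, for every fixed $0<\varepsilon<1$. If demands may be split into integer amounts, it gives these bounds for two demands and unit capacities together.

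## 1 Introduction

A link that carries no traffic can be switched off, along with the interfaces at its two ends. An operator who wants to save energy should therefore concentrate the traffic on few links. Giroire, Mazauric and Moulierac (2014) formalized this task as the MINIMUM EDGES ROUTING PROBLEM. Their main theoretical result is that, unless P=NP, the problem is not in APX, even for two demands (their Theorem 3.1) or for equal capacities (their Theorem 3.2).

This paper gives a simpler proof of that result, and two extensions.

- We prove *both cases with one lemma*. The only outside fact used is the NP-completeness of SAT. No hardness result on flows, disjoint paths or number partitioning is needed.

- The instances contain *no large numbers*. With two demands, all volumes and capacities are 1 or 2. With equal capacities, they can all be 1.

- Changing one parameter raises the excluded ratio from a constant to $|E|^{1-\varepsilon}$, still assuming P≠NP.

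- Adding two vertices extends the proof to demands that may be *split into integer amounts*.

### 1.1 Related Work

**The original proof.** Giroire et al. take a hard routing instance and add long paths, which an approximation algorithm can afford only if the instance is infeasible without them. We reuse this idea, with a single long path. For equal capacities, they reduce from partitioning numbers into three sets of equal sum. For two demands, they cite the NP-completeness of two-commodity integral flow (Even, Itai, & Shamir, 1976), and the difficulty lies in this citation. Moreover, the cited theorem lets a commodity use several paths. It matches their integer linear program, but their definition of the problem calls for a single-path version.

**Two paths under capacities.** The single-path version is known. Guruswami, Khanna, Rajaraman, Shepherd and Yannakakis (2003) treated node capacities. Koch and Spenke (2006) proved that maximizing a flow carried by two paths is strongly NP-hard in undirected graphs. Naves, Sonnerat and Vetta (2010) proved the hardness of two capacitated edge-disjoint paths even in planar graphs; see also Section 2 of (Shepherd & Vetta, 2017).

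The closest work is that of Koch and Spenke. As we recall their reduction, it has parallel paths for each clause and a six-vertex blocking gadget for each pair of opposite literals, with the gadgets chained by edges of capacity 2. We use this design and claim no originality for it. The underlying encoding of SAT as a path avoiding forbidden pairs goes back to (Gabow, Maheshwari, & Osterweil, 1976).

**Link deactivation.** Ilsen, Otten, Aschenbruck and Chimani (2026) sketch a polynomial inapproximability bound for a related problem on directed graphs with a general traffic matrix. They use a chain of reductions starting from the Hamiltonian cycle problem.

**What is simplified.** For the two-demand case taken alone, our argument amounts to the Koch–Spenke gadget plus one long path. The saving over that combination concerns the theorem as a whole. We observe that the gadget blocks a path for reasons of degree, whatever the capacities. The equal-capacity case then follows from the same lemma, so the second reduction and the hardness of number partitioning both disappear. The undirected theorem of Even et al. becomes a by-product of the proof.

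The paper proceeds as follows.

- Section 2 fixes the model.
- Section 3 contains the whole proof of the main theorem.
- Section 4 gives the two extensions.
- Section 5 concludes.

## 2 Problem Modeling

An instance consists of an undirected graph $(V,E)$, a capacity $c_e>0$ for each edge $e$, and a set of demands. A demand is a pair $(s,t)$ of distinct vertices with a volume $D_{st}>0$. Paths never repeat a vertex.

**Definition 2.1** *A valid routing selects one $s$–$t$ path for each demand $(s,t)$, so that the volumes routed through any edge $e$ sum to at most $c_e$.*

**Definition 2.2** *A set $F\subseteq E$ is feasible if $(V,F)$ has a valid routing. The* MINIMUM EDGES ROUTING PROBLEM *asks for a feasible set of minimum size. This size is denoted by* OPT.

An instance is *feasible* if $E$ is. A *$k$-approximation algorithm* returns, on each feasible instance, a feasible set of size at most $k\cdot\mathrm{OPT}$. For a path $R$ in a graph $G$, we write $G-R$ for the graph obtained by deleting the edges of $R$ and keeping all vertices.

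SAT is the problem of deciding whether a formula in conjunctive normal form is satisfiable. It is NP-complete (Cook, 1971).

## 3 Impossibility of Approximation

**Theorem 3.1** *Fix an integer $k\ge1$ and a rational $c>0$. Unless P=NP, the* MINIMUM EDGES ROUTING PROBLEM *has no polynomial-time $k$-approximation algorithm on either of the following classes of instances:*

> *(A) there are two demands, of volumes 1 and 2, and every capacity is 1 or 2;*
>
> *(B) every capacity and every volume equals $c$.*

Cases (A) and (B) imply Theorems 3.1 and 3.2 of Giroire et al., respectively.

### 3.1 Construction

Let $\varphi$ be a formula with nonempty clauses $C_1,\dots,C_m$. A *conflict* is an unordered pair of occurrences of opposite literals. Number the conflicts $1,\dots,p$. We assume $p\ge1$, since otherwise $\varphi$ is satisfiable. Given an integer $L\ge2$, we build a graph $G$ in three steps.

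1. **Tracks.** Take vertices $s=y_0,y_1,\dots,y_m=t$. For each occurrence $\ell$ of a literal in $C_j$, add a path with $2p$ new inner vertices, called the *track* of $\ell$:
$$y_{j-1},\ u_1^\ell,\ v_1^\ell,\ \dots,\ u_p^\ell,\ v_p^\ell,\ y_j .$$

2. **Anchors.** For each $i$, let $\{\ell,\ell'\}$ be the $i$-th conflict. Add a vertex $a_i$ adjacent to $u_i^\ell$ and $u_i^{\ell'}$, and a vertex $b_i$ adjacent to $v_i^\ell$ and $v_i^{\ell'}$. These new vertices are the *anchors*.

3. **Bypass.** Add an $s$–$t$ path with $L$ edges and new inner vertices, called the *bypass*.

The paths $a_i\,u_i^\ell\,v_i^\ell\,b_i$ and $a_i\,u_i^{\ell'}v_i^{\ell'}b_i$ are the two *sides* of the $i$-th *hexagon* (Figure 1). The hexagons are pairwise vertex-disjoint, because the $i$-th one uses only vertices with subscript $i$.

```
track of l    ... ------ u ======= v ------ ...
                       //           \\
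                     a_i             b_i
                       \\           //
track of l'   ... ------ u'======= v'------ ...
```

Figure 1: The hexagon of a conflict, drawn with double lines.

### 3.2 Paths from $s$ to $t$

**Lemma 3.2.1**

> *a) If $\varphi$ is satisfiable, then $G$ has an $s$–$t$ path, made of tracks, that is edge-disjoint from some side of each hexagon.*
>
> *b) If $\varphi$ is unsatisfiable and $R$ is an $s$–$t$ path of $G$ other than the bypass, then some anchor is connected to no other anchor in $G-R$.*

**Proof**

**a)** Fix a satisfying assignment, and follow the track of one true literal in each clause. Each conflict contains a false literal. Its track is unused, and so is the corresponding side.

**b)** Anchors have degree 2. Hence, if $R$ visits an anchor, that anchor is isolated in $G-R$.

Otherwise, $R$ consists of one whole track for each clause. Two of these tracks form a conflict, since otherwise we could make all their literals true and satisfy $\varphi$. Let it be the $i$-th conflict $\{\ell,\ell'\}$. The neighbors $u_i^\ell$ and $u_i^{\ell'}$ of $a_i$ have degree 3, and $R$ uses both track edges at each of them. So the component of $a_i$ in $G-R$ is $\{a_i,u_i^\ell,u_i^{\ell'}\}$.

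□

### 3.3 Proof of Theorem 3.1

We turn $G$ into an instance of each class.

*Instance (A).* Add the *connectors* $b_ia_{i+1}$ for $1\le i<p$. Give capacity 2 to the connectors and the hexagon edges, and capacity 1 to all other edges. The demands are $D_{st}=1$ and $D_{a_1b_p}=2$. The second demand fits only on edges of capacity 2, which form a chain of disjoint hexagons. Its route therefore consists of all the connectors and one side of each hexagon, and it saturates these edges.

*Instance (B).* Give capacity $c$ to every edge of $G$. The demands are $D_{st}=c$ and $D_{a_ib_i}=c$ for $1\le i\le p$. A routing is valid exactly when its paths are pairwise edge-disjoint.

Both instances thus have the following two properties.

1. If an $s$–$t$ path of $G$ is edge-disjoint from one side of each hexagon, then this path and these sides form a valid routing. In (A), the sides are joined by the connectors.

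2. In every valid routing, the route $R$ of the demand $(s,t)$ is a path of $G$, and each $a_i$ is connected to $b_i$ in $G-R$.

Property 1, applied to the bypass, shows that both instances are feasible. Fix either one, and let $N$ be the number of its edges outside the bypass. This number does not depend on $L$ and is polynomial in the size of $\varphi$.

If $\varphi$ is satisfiable, Lemma 3.2.1 a) and Property 1 give a valid routing that uses no edge of the bypass. If $\varphi$ is unsatisfiable, Lemma 3.2.1 b) and Property 2 force $R$ to be the bypass. Hence

$$\varphi\text{ satisfiable}\ \Rightarrow\ \mathrm{OPT}\le N,\qquad\quad \varphi\text{ unsatisfiable}\ \Rightarrow\ \mathrm{OPT}\ge L. \tag{$*$}$$

Take $L=kN+1$. The instance is built in polynomial time, and a $k$-approximation algorithm returns fewer than $L$ edges if and only if $\varphi$ is satisfiable. If this algorithm runs in polynomial time, then P=NP.

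□

## 4 Extensions

### 4.1 Polynomial Ratios

Returning all the edges is an $|E|$-approximation. The exponent 1 in this trivial bound cannot be lowered.

**Corollary 4.1.1** *Fix $0<\varepsilon<1$. Unless P=NP, there is no polynomial-time $|E|^{1-\varepsilon}$-approximation algorithm on class (A), and none on class (B).*

**Proof**

Fix an integer $q\ge1/\varepsilon$, so that $q\ge2$. Take $L=(2N)^q-N$. Then $|E|=(2N)^q$ is polynomial in the size of $\varphi$, and $|E|^\varepsilon\ge2N$. It follows that

$$N\,|E|^{1-\varepsilon}\ \le\ |E|/2\ <\ |E|-N\ =\ L .$$

By $(*)$, the algorithm returns fewer than $L$ edges if and only if $\varphi$ is satisfiable.

□

### 4.2 Integral Flows

Giroire et al. also model the problem by integral flows. In that variant, a demand of integer volume $d$ is carried by $d$ paths of volume 1, which may differ. The same lemma covers this variant, with both restrictions in a single instance.

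**Theorem 4.2.1** *Fix an integer $k\ge1$ and $0<\varepsilon<1$. Unless P=NP, the integral flow variant has no polynomial-time approximation algorithm of ratio $k$ or $|E|^{1-\varepsilon}$, even with two demands and all capacities equal to 1.*

**Proof**

Add to $G$ a vertex $a$ adjacent to every $a_i$, and a vertex $b$ adjacent to every $b_i$. Give all edges capacity 1, and set $D_{st}=1$ and $D_{ab}=p$. A routing now consists of an $s$–$t$ path $R$ and $p$ paths from $a$ to $b$, all pairwise edge-disjoint. Let $N$ again count the edges outside the bypass.

Property 1 holds once the side chosen in the $i$-th hexagon is extended by $aa_i$ and $b_ib$. So the instance is feasible, and $\mathrm{OPT}\le N$ when $\varphi$ is satisfiable.

Now consider any routing. Since $a$ and $b$ have degree $p$, the $a$–$b$ paths use all the new edges, and $R$ is a path of $G$. Removing $a$ and $b$ from these paths shows that every anchor is connected to another anchor in $G-R$. If $\varphi$ is unsatisfiable, Lemma 3.2.1 b) forces $R$ to be the bypass.

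Thus $(*)$ holds, and we choose $L$ as in Section 3.3 or Section 4.1.

□

Without its bypass, this instance is feasible exactly when $\varphi$ is satisfiable. This recovers the NP-hardness of undirected two-commodity integral flow (Even, Itai, & Shamir, 1976), on which the original proof relied.

## 5 Conclusion and Perspectives

Both inapproximability results of Giroire et al. follow from one observation: a path that selects two opposite literals cuts off the anchor between them. The two cases differ only in how the demands require the anchors to stay connected. One demand of volume 2 can visit them all, or each pair of anchors can have its own demand.

The argument needs each route to occupy its edges in whole units, and it needs freedom in placing the demands. It gives no bound for fractional flows or for uniform all-to-all traffic.
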